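\documentclass[onecolumn,nofootinbib,10pt,aps,prx]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{result}{Result}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{S\arabic{fact}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\Ost}{O^{\mathrm{st}}_{\psi}}
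\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Certifying state designs and logarithmic-depth random circuits\\ with constant sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-adaptive single-qubit measurements can certify a Haar-random pure state from a constant number of copies, but such states cannot be prepared efficiently. We show that the guarantee follows from a single deterministic condition on the $n$-qubit target: its collision probability in a random local Pauli basis exceeds the Haar value by a relative amount of at most $c/n^3$. For every such target, random Pauli measurements on $\cO(1)$ copies distinguish infidelity at least $\varepsilon$ from infidelity at most $\kappa\varepsilon$, for any fixed $\kappa<2/3$. The constant $2/3$ is optimal for these measurements. The condition holds with high probability in every state $2$-design with sufficiently small inverse-polynomial relative error. It also holds for one-dimensional brickwork circuits at every depth above $\cO(\log n)$, a threshold that is optimal up to a factor of $\log\log n$. At logarithmic depth, the classical post-processing takes polynomial time. The main tool is a conditional-fidelity observable whose subsystem is selected from the data by a stopping rule. Its spectral gap is at least $2/3$, up to an arbitrarily small loss, for every pure state.
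\end{abstract}

\maketitle

\section{Introduction}

In state certification, one is given the description of a pure $n$-qubit target $\psi$ and copies of an unknown, possibly mixed, state $\rho$. A test should reject if the infidelity $1-\bra{\psi}\rho\ket{\psi}$ is at least $\varepsilon$, and accept if it is at most $\kappa\varepsilon$. We call $\kappa$ the \emph{robustness}. For use on large devices, the test should measure qubits individually, and neither its sample complexity nor its robustness should deteriorate with $n$.

Such tests have long been available for special targets, including stabilizer states~\cite{PLM}. Huang, Preskill, and Soleimanifar showed that single-qubit measurements certify Haar-random targets, with polynomial sample complexity and inverse-polynomial robustness~\cite{HPS}. Gupta, He, and O'Donnell obtained guarantees of this kind for all targets using adaptive measurements, and showed that adaptivity is necessary in that generality~\cite{GHO}. Coladangelo, Li, Slote, and Wu reached constant robustness for Haar-random targets with one measurement on $\cO(\log n)$ qubits~\cite{CLSW}.

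Our starting point is the main fidelity theorem of Du, Liu, Huber, Liu, and Ma~\cite[Theorem~5]{Du}. It implies that random local Pauli measurements on $\cO(1)$ copies certify all but an $e^{-\Omega(n)}$ Haar fraction of targets, with some constant robustness. The same authors proved an analogue for random graph states. Coladangelo, Li, and Slote concurrently obtained the Haar result with a two-basis test~\cite{CLS}. Cao and Bai then determined the exact range for Haar-typical targets: with product measurements, constantly many copies suffice if and only if $\kappa<2/3$~\cite{CaoBai}.

A theorem about Haar-typical states does not cover any efficiently preparable ensemble, because all such states may lie in its exceptional set. For random circuits, Ref.~\cite{Du} gives numerical evidence. Ref.~\cite{CLSW} conjectures that brickwork circuits of depth $n^2$ are good targets for the test proposed there. Refs.~\cite{CLSW,CLS} also note that the targets covered by their theorems are generally not those for which the classical computation is efficient. We therefore ask:
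\begin{center}
\emph{How much randomness does a target need in order to be certified from constantly many local measurement records?}
\end{center}

We show that second moments suffice, and in fact that one number attached to the target suffices. Our protocol uses the same measurement data as Ref.~\cite{Du} and changes only the post-processing. It attains every robustness $\kappa<2/3$ for state $2$-designs and for random circuits of logarithmic depth. Haar-random states and random graph states are special cases. Table~\ref{tab:summary} compares the guarantees.

Section~\ref{sec:overview} describes the ideas and states the results informally. Section~\ref{sec:framework} defines the protocol and gives the main theorems. Section~\ref{sec:designs} applies them to designs and circuits, and Sec.~\ref{sec:limits} shows in which respects they are sharp. Open questions are collected in Sec.~\ref{sec:discussion}, and complete proofs are in the appendices.

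\begin{table}[!htbp]
\centering
\caption{Certification with single-qubit measurements, at fixed $\varepsilon$ and fixed confidence. Statements about ensembles hold with high probability over the target.}
\label{tab:summary}
\begin{tabular}{llccc}
\toprule
\textbf{Reference} & \textbf{Targets} & \textbf{Adaptive} & \textbf{Samples} & \textbf{Robustness}\\
\midrule
\cite{HPS} & Haar-random states & no & $\cO(n^4)$ & $\Omega(n^{-2})$\\
\cite{GHO} & All states & yes & $\cO(n)$ & $\Omega(n^{-1})$\\
\cite{Du} & Haar-random states, random graph states & no & $\cO(1)$ & $\Omega(1)$\\
\cite{CLS} & Haar-random states & no & $\cO(1)$ & $\Omega(1)$\\
\cite{CaoBai} & Haar-random states & no & $\cO(1)$ & any $\kappa<2/3$\\
\midrule
Theorem~\ref{thm:main} & Every state with $\cZ(\psi)\le 2+c/n^3$ & no & $\cO(1)$ & any $\kappa<2/3$\\
Corollaries~\ref{cor:exact}, \ref{cor:approx} & Exact and approximate $2$-designs & no & $\cO(1)$ & any $\kappa<2/3$\\
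Corollary~\ref{cor:approx} & Brickwork circuits of depth $\ge5\log_{5/4}n$ & no & $\cO(1)$ & any $\kappa<2/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of Methods and Results}\label{sec:overview}

A \emph{random Pauli measurement} measures each qubit in an independent, uniformly chosen Pauli basis. Let $p_b(z)$ be the probability that $\psi$ gives the outcome $z$ in the product basis $b$. The \emph{collision number} of $\psi$ is
\begin{equation}
\cZ(\psi)=2^n\,\bE_b\sum_z p_b(z)^2 .
\end{equation}
It is at least $2-o(1)$ for every pure state, and its Haar average is just below $2$.

\begin{result}[Certification from the collision number, informal]
Fix $\varepsilon>0$ and $\kappa<2/3$. There is $c>0$ such that, for large $n$, every target with $\cZ(\psi)\le2+c/n^3$ can be certified with robustness $\kappa$ from random Pauli measurements on $\cO(1)$ copies.
\end{result}

\textit{Choosing the subsystem from the data.}
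A conditional-fidelity test conditions on the outcomes outside a subsystem $A$. It then compares the projected states of $\rho$ and $\psi$ on $A$, using local classical shadows~\cite{HKP,McGinley,HPS,Du}. If $A$ is fixed, a bad input can concentrate on outcomes that are very rare for the target. Second moments do not control the target on those outcomes, and the test can indeed fail (Proposition~\ref{prop:fixed}).

We instead read the recorded outcomes in a random order, and stop just before the projected target might lose a certain near-orthogonality property. The qubits not yet read form $A$. An input that favors unusual outcomes then causes an early stop, which the verifier can see.

\begin{result}[Constant gap for every state, informal]
For every pure target, the stopped conditional-fidelity observable has spectral gap at least $2/3$, up to an arbitrarily small loss.
\end{result}

\textit{Bounding the gap.}
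As in Ref.~\cite{GHO}, we write the conditional fidelity as a sum of increments, one per qubit read. The additional observation is that each increment has two expressions. Before a qubit is read, it is an overlap with Pauli errors on that qubit. Afterwards, it is an overlap with the projected target for the opposite outcome. Since the order is random, one application of Bessel's inequality controls all $n$ qubits together. The increments sum to about $1/3$.

\textit{Bounding the cost.}
The properties of the target affect only the size of $A$. When $\cZ(\psi)$ is close to $2$, the probability that $|A|\ge j$ decays almost like $2^{-j}$, down to a small floor. The variance of a shadow estimate on $j$ qubits is at most $(7/4)^j$. Since $7/4<2$, the total variance stays bounded.

\begin{result}[Certifying random circuits, informal]
One-dimensional brickwork-circuit states of any depth at least $5\log_{5/4}n$ can be certified from $\cO(1)$ random Pauli measurements. At depth $\cO(\log n)$, the post-processing takes polynomial time. At depth $o(\log n/\log\log n)$, no constant number of such measurements suffices.
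\end{result}

\section{Mathematical framework and protocol}\label{sec:framework}

\subsection{Records and collision numbers}

Let $\sX$ be the set of six Pauli eigenstates, and let $\bar a$ be the state orthogonal to $a\in\sX$. A \emph{record} $x$ consists of a set $S\subseteq[n]$ of qubits and an outcome $x_i\in\sX$ for each $i\in S$. The other $r=n-|S|$ qubits are \emph{unread}. For $i\in S$, we write $x^i$ for the record with $x_i$ replaced by $\bar x_i$. For $i\notin S$, we write $x[i,a]$ for the extension of $x$ by the outcome $a$ on qubit $i$.

For an $n$-qubit vector $\phi$, define the rescaled projected vector
\begin{equation}
\ket{\phi_x}=2^{|S|/2}\,(\bra{x}_S\otimes I)\ket{\phi}.
\end{equation}
For uniform $a\in\sX$ we have $\bE_a\,2\proj{a}=I$, and hence
\begin{equation}\label{eq:martingale}
\bE_a\,\ip{\phi'_{x[i,a]}}{\phi_{x[i,a]}}=\ip{\phi'_x}{\phi_x}
\end{equation}
for all $\phi,\phi'$. A random Pauli measurement of the qubits $S$ of a pure state $\phi$ has density $\|\phi_x\|^2$ with respect to the uniform distribution on $\sX^S$.

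For a Pauli string $P$ of weight $|P|$, write $\ev{P}=\bra{\psi}P\ket{\psi}$. Define
\begin{equation}
\chi(S)=\sum_{P\ne I,\ \supp P\subseteq S}3^{-|P|}\ev{P}^2,
\qquad
\zeta_r=\bE_{|S|=n-r}\,\chi(S),
\end{equation}
where $S$ is uniform among sets of the given size. By Lemma~\ref{lem:moments} below, $\chi(S)$ is the variance of $\|\psi_x\|^2$ for uniform $x\in\sX^S$. In particular, $\cZ(\psi)=\bE_{x\in\sX^n}|\psi_x|^4=1+\zeta_0$. The sequence $\zeta_r$ is non-increasing. We use two parameters of the target,
\begin{equation}
\eta(\psi)=\cZ(\psi)-2+(8/9)^{n/2},
\qquad
\mu(\psi)=\max_{0\le r\le n}\bigl[\zeta_r-2\,(5/9)^r\bigr]_+ ,
\end{equation}
where $[\,\cdot\,]_+$ is the positive part. The first controls the second.

\begin{lemma}[The collision number controls all marginals]\label{lem:collision}
Every pure state has $\eta(\psi)\ge0$, and for $0\le r\le n$,
\begin{equation}
2^{-r}-(8/9)^{n/2}\le\zeta_r\le2^{-r}+2\eta(\psi).
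\end{equation}
Consequently, $\mu(\psi)\le2\eta(\psi)$.
\end{lemma}

\subsection{Stopped conditional fidelity}

Fix $0<\gamma\le1/10$, and let $\sigma_i^1,\sigma_i^2,\sigma_i^3$ be the Pauli operators on qubit $i$. The \emph{frame} of a record $x$ is the list of vectors
\begin{equation}\label{eq:frame}
\psi_x,\qquad \psi_{x^i}\quad(i\in S),\qquad \sigma_i^\alpha\psi_x\quad(i\notin S,\ \alpha=1,2,3).
\end{equation}
It has at most $4n$ members. Let $G(x)$ be its Gram matrix.

\begin{definition}[Stopping rule]\label{def:stop}
A record $x$ with $r$ unread qubits is \emph{regular} if $r\ge1$ and
\begin{equation}
\bigl|\,\|\psi_x\|^2-1\bigr|\le\gamma,
\qquad
\|G(x)\|\le1+\theta_r,
\qquad\text{where }\theta_r=\gamma\Bigl(1+\frac{n}{r^2}\Bigr).
\end{equation}
For $i\notin S$, the pair $(x,i)$ is \emph{safe} if $x$ and all six records $x[i,a]$ are regular.

Given a full outcome $x\in\sX^n$ and an ordering $i_1,\dots,i_n$ of the qubits, let $x_{\le s}$ be the restriction of $x$ to $\{i_1,\dots,i_s\}$. Let $\tau$ be the least $s\ge0$ for which $(x_{\le s},i_{s+1})$ is not safe. Set
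\begin{equation}
x_*=x_{\le\tau},\qquad A=\{i_{\tau+1},\dots,i_n\},\qquad R=|A|,\qquad u=\psi_{x_*}/\|\psi_{x_*}\|.
\end{equation}
\end{definition}

Full records are not regular, so $\tau\le n-1$. For $s\le\tau$, the record $x_{\le s}$ is empty or regular. Thus
\begin{equation}\label{eq:norms}
1-\gamma\le\|\psi_{x_{\le s}}\|^2\le1+\gamma\qquad(s\le\tau).
\end{equation}
The event $\tau=s$ depends only on the ordering and on $x_{\le s}$, so $\tau$ is a stopping time.

From now on the ordering is uniformly random. The symbols $\bE$ and $\Pr$ without a subscript refer to a uniform outcome $x$. The symbols $\bE_\rho$ and $\Pr_\rho$ refer to an outcome obtained by measuring $\rho$. The \emph{stopped conditional-fidelity observable} is
\begin{equation}\label{eq:Ost}
\Ost=\bE\bigl[\,2^{\tau}\proj{x_*}\otimes\proj{u}_A\bigr].
\end{equation}
Its expectation in $\rho$ is the mean fidelity between $u$ and the projected state of $\rho$ on $A$. Following Ref.~\cite{Du}, the gap of an observable $O$ is $\Delta(O)=1-\max_{\phi\perp\psi}\bra{\phi}O\ket{\phi}$, with $\phi$ a unit vector.

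\begin{theorem}[Constant gap for every state]\label{thm:gap}
For every pure state $\psi$, we have $0\le\Ost\le I$, $\Ost\ket{\psi}=\ket{\psi}$, and
\begin{equation}
\Delta(\Ost)\ge\tfrac23-4\gamma .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Take $\phi\perp\psi$, and let $M_s$ be the mean of $|\ip{\psi_x}{\phi_x}|^2$ after $s$ steps of the stopped process. Apply Bessel's inequality to $\phi_x$ and the frame~\eqref{eq:frame}. Up to error terms, the three groups of frame vectors give
\begin{equation*}
M_s+2s\,(M_s-M_{s-1})+3(n-s)(M_{s+1}-M_s)\le1 .
\end{equation*}
Equality holds for $M_s=s/(3n)$. A weighted sum over $s$ shows that the final value is at most $1/3+\cO(\gamma)$. See Appendix~\ref{app:gap} for the full argument.
\end{proof}

For some targets the rule stops at once, and then $\Ost=\proj{\psi}$ is expensive to estimate. The next lemma shows that $A$ is usually small when $\mu(\psi)$ is small.

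\begin{lemma}[Size of the selected subsystem]\label{lem:tail}
There is a universal constant $C_0\ge1$ such that, with $K=C_0\gamma^{-2}$, every pure state $\psi$ and every $j\ge1$ satisfy
\begin{equation}
\Pr\nolimits_\psi[R\ge j]\le K\bigl[(9/16)^j+n^3\mu(\psi)\bigr].
\end{equation}
\end{lemma}

\subsection{Protocol scheme and performance}

Lemma~\ref{lem:tail} concerns the ideal input. Other inputs may produce large subsystems, and with them a large variance. The protocol therefore monitors a bound on its own variance.

\begin{protocol}[Certification by stopped conditional fidelity]\label{prot}
\mbox{}

\noindent\textbf{Input:} $T$ copies of $\rho$; a description of $\psi$; parameters $0\le\kappa<2/3$, $0<\varepsilon\le1$, and $0<\delta<1$.

\noindent\textbf{Pre-computation:}
\begin{enumerate}
\item Set $\gamma=(2/3-\kappa)/9$ and $B=10K/\gamma^2$. Let $J$ be the least integer with $(7/4)^J\ge2K/(\gamma^2\varepsilon)$.
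\end{enumerate}
\textbf{Experiment:}
\begin{enumerate}\setcounter{enumi}{1}
\item Apply a random Pauli measurement to all qubits of each copy.
\end{enumerate}
\textbf{Post-processing:}
\begin{enumerate}\setcounter{enumi}{2}
\item For each outcome $x$, draw a fresh ordering and apply Definition~\ref{def:stop}. If $R>J$, set $\omega=W=0$. Otherwise set
\begin{equation}
\omega=\bra{u}\bigotimes_{i\in A}\bigl(3\proj{x_i}-I\bigr)\ket{u},\qquad W=(7/4)^R .
\end{equation}
\item Let $\overline W$ be the sample mean of $W$. Let $\widehat\omega$ be the median-of-means estimate for $\omega$, with $\Theta(\ln(2/\delta))$ groups. Accept if $\overline W\le2B$ and $\widehat\omega\ge1-(2/3-5\gamma)\varepsilon$, and reject otherwise.
\end{enumerate}
\end{protocol}

\begin{theorem}[Performance of Protocol~\ref{prot}]\label{thm:main}
There is a universal constant $C$ with the following property. Suppose that
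\begin{equation}\label{eq:condition}
\mu(\psi)\le\frac{\gamma^4\varepsilon}{Cn^3},
\end{equation}
which holds in particular if $\eta(\psi)\le\gamma^4\varepsilon/(2Cn^3)$. Then, with
\begin{equation}
T=\bigl\lceil C\gamma^{-6}\varepsilon^{-2}\ln(2/\delta)\bigr\rceil
\end{equation}
copies, Protocol~\ref{prot} has the following guarantees for every state $\rho$.
\begin{enumerate}
\item (Soundness) If $\bra{\psi}\rho\ket{\psi}\le1-\varepsilon$, it accepts with probability at most $\delta$.
\item (Completeness) If $\bra{\psi}\rho\ket{\psi}\ge1-\kappa\varepsilon$, it rejects with probability at most $\delta$.
\end{enumerate}
\end{theorem}

Lemmas~\ref{lem:collision} and~\ref{lem:tail} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:performance}. The universal constants produced by these proofs are large, and we have not optimized them.

\subsection{Remarks on computational efficiency}\label{sec:efficiency}

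The measurements depend neither on the target nor on earlier outcomes. The stopping rule is evaluated entirely in post-processing.

Each entry of $G(x)$ has the form $\bra{\psi}M_1\otimes\cdots\otimes M_n\ket{\psi}$ with explicit $2\times2$ matrices $M_i$. The score $\omega$ is a ratio of two such numbers. Each copy therefore requires $\cO(n^3)$ expectation values of product operators, and polynomially many further arithmetic operations. This is stronger access to the target than the amplitude queries used in Refs.~\cite{HPS,Du,CLS}. It is efficient for stabilizer states with the operators needed for $G(x)$, and for all product operators when $\psi$ is a matrix product state of polynomial bond dimension. For a one-dimensional circuit of depth $d$, each query costs $n2^{\cO(d)}$ arithmetic operations.

\section{Certifying state designs and random circuits}\label{sec:designs}

We now verify condition~\eqref{eq:condition} for several ensembles. The proofs, given in Appendix~\ref{app:designs}, use only second moments.

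\subsection{Exact designs and graph states}

An ensemble is an \emph{exact $2$-design} if its average of $\proj{\psi}^{\otimes2}$ equals the Haar average.

\begin{corollary}[Exact designs and graph states]\label{cor:exact}
Let $\psi$ be drawn from any exact $2$-design, or uniformly from the $n$-qubit graph states. With probability $1-e^{-\Omega(n)}$, we have $\mu(\psi)=0$. On this event, for every $\kappa<2/3$, $\varepsilon$, and $\delta$, Protocol~\ref{prot} certifies $\psi$ from $\cO_\kappa(\varepsilon^{-2}\ln(2/\delta))$ copies.
\end{corollary}

This contains the certification guarantees that follow from Theorems~4 and~5 of Ref.~\cite{Du}. The exceptional probability and the dependence on $\varepsilon$ and $\delta$ have the same form as there, and the robustness is raised to any value below $2/3$.

\subsection{Approximate designs and brickwork circuits}

An ensemble is a \emph{$2$-design with relative error $\xi$} if its average of $\proj{\psi}^{\otimes2}$ lies between $1-\xi$ and $1+\xi$ times the Haar average, in the operator order. Such designs can be generated in depth $\cO(\log(n/\xi))$~\cite{SHH}. A \emph{brickwork state of depth $d$} is obtained from $\ket{0^n}$, on a ring with $n$ even, by $d$ alternating layers of independent Haar-random nearest-neighbor gates.

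\begin{corollary}[Approximate designs and random circuits]\label{cor:approx}
Fix $\kappa<2/3$. Protocol~\ref{prot} certifies $\psi$ from $\cO_\kappa(\varepsilon^{-2}\ln(2/\delta))$ copies, except with the following probability over $\psi$.
\begin{enumerate}
\item For any $2$-design with relative error $\xi$, the probability is $\cO_\kappa\bigl(\varepsilon^{-1}n^3[\xi+(8/9)^{n/2}]\bigr)$.
\item For brickwork states of depth $d$, the probability is $\cO_\kappa\bigl(\varepsilon^{-1}n^3[n(4/5)^d+(8/9)^{n/2}]\bigr)$.
\end{enumerate}
\end{corollary}

For every $d\ge5\log_{5/4}n$, the second probability is $\cO_\kappa(1/(n\varepsilon))$. At $d=\lceil5\log_{5/4}n\rceil$, the target is prepared in logarithmic depth and certified from constantly many copies. By Sec.~\ref{sec:efficiency}, the data are also processed in polynomial time.

\section{Limits of certification with random Pauli measurements}\label{sec:limits}

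The following three statements are proved in Appendix~\ref{app:limits}. In the first two, a \emph{test} is an arbitrary post-processing of $T$ random Pauli outcomes that errs with probability at most $1/3$.

Cao and Bai found the threshold $2/3$ for Haar-typical targets, and their lower bound covers all product measurements~\cite{CaoBai}. For random Pauli measurements, the same obstruction is present for every target with small $\eta$.

\begin{proposition}[The robustness is optimal]\label{prop:robust}
For each $\kappa\in(2/3,1)$ there is $c>0$ such that the following holds. If $\eta(\psi)+1/n\le c$ and $\varepsilon\le1/2$, then every test for $\psi$ with robustness $\kappa$ needs $T\ge c/[\varepsilon(\eta(\psi)+1/n)]$.
\end{proposition}

\begin{proposition}[The depth is nearly optimal]\label{prop:depth}
Let $\psi$ be a brickwork state of depth $d\ge1$. With probability at least $0.9$, every test that accepts $\psi$ and rejects all states of fidelity at most $1/2$ needs
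\begin{equation}
T=\Omega\bigl((n^{1/(33d)}/d)^{1/3}\bigr).
\end{equation}
This bound diverges when $d\le\ln n/(34\ln\ln n)$.
\end{proposition}

Finally, let $O_{\psi,A}$ be the observable of Ref.~\cite{Du}. It is given by Eq.~\eqref{eq:Ost} with a fixed subsystem $A$ in place of the selected one, omitting records with $\psi_x=0$. A near-minimal collision number does not give this observable a gap.

\begin{proposition}[A fixed subsystem does not suffice]\label{prop:fixed}
For each fixed $k$, there are states with $\eta(\psi)=e^{-\Omega(n)}$ such that $\Delta(O_{\psi,A})\le e^{-\Omega(n)}$ for every $A$ of size $k$.
\end{proposition}

\section{Discussion and outlook}\label{sec:discussion}

Constant-sample certification with optimal robustness does not require a Haar-random target. It follows from a collision number close to $2$, which random circuits reach at logarithmic depth. The stopping rule makes this possible by separating two issues. The gap holds for every state, and the target affects only the cost of estimating the observable.

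Several questions remain. We do not know whether the factor $n^3$ in Eq.~\eqref{eq:condition} can be removed, which would cover designs with small constant relative error. For approximate designs, that condition also limits how small $\varepsilon$ may be. A factor of $\log\log n$ separates Corollary~\ref{cor:approx} from Proposition~\ref{prop:depth}. Our proof uses independently chosen local bases, so it does not settle the conjecture of Ref.~\cite{CLSW} for the two-basis test itself. Lastly, Ref.~\cite{CaoBai} determines the polynomial sample complexities for $\kappa\ge2/3$ and for qudits. It would be interesting to know whether these also persist at logarithmic depth.

\appendix

\section{Proof of Theorem~\ref{thm:gap}: constant gap for every state}\label{app:gap}

All martingales below are taken with respect to the filtration generated by the whole ordering and $x_{\le s}$. By Eq.~\eqref{eq:martingale} and optional stopping, $\bE\|\phi_{x_*}\|^2=\|\phi\|^2$ for every $\phi$. Also, $\bra{\phi}\Ost\ket{\phi}=\bE|\ip{u}{\phi_{x_*}}|^2$. Hence $0\le\Ost\le I$ and $\bra{\psi}\Ost\ket{\psi}=1$, which gives $\Ost\ket{\psi}=\ket{\psi}$.

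Now fix a unit vector $\phi\perp\psi$, and define
\begin{equation}
f(x)=\ip{\psi_x}{\phi_x},
\qquad
V(x,i)=\frac13\sum_{\alpha=1}^3\bigl|\bra{\psi_x}\sigma_i^\alpha\ket{\phi_x}\bigr|^2\quad(i\notin S).
\end{equation}

\subsection{Two expressions for one increment}

\begin{slemma}\label{lem:increment}
For every record $x$ and every unread qubit $i$,
\begin{equation}
\bE_a|f(x[i,a])|^2=|f(x)|^2+V(x,i),
\qquad
\bE_a\bigl|\ip{\psi_{x[i,\bar a]}}{\phi_{x[i,a]}}\bigr|^2=2V(x,i).
\end{equation}
\end{slemma}

\begin{proof}
Put $c_\alpha=\bra{\psi_x}\sigma_i^\alpha\ket{\phi_x}$. If $a$ is a $\pm1$ eigenstate of $\sigma^\alpha$, then $2\proj{a}=I\pm\sigma^\alpha$. So $f(x[i,a])=f(x)\pm c_\alpha$, and averaging gives the first identity.

For the same two states $a$, the operators $2\ket{\bar a}\bra{a}$ equal $\sigma^\beta\pm\mathrm{i}\sigma^{\beta'}$ up to phases, where $\beta,\beta'$ are the other two axes. The two squared overlaps therefore sum to $2|c_\beta|^2+2|c_{\beta'}|^2$. Summing over $\alpha$ and dividing by six gives $\frac23\sum_\alpha|c_\alpha|^2$.
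\end{proof}

For $0\le s\le n-1$, let
\begin{equation}
M_s=\bE|f(x_{\le\min(s,\tau)})|^2,
\qquad
v_s=\bE\bigl[\one[(x_{\le s},i_{s+1})\text{ is safe}]\;V(x_{\le s},i_{s+1})\bigr].
\end{equation}
Put $m_s=M_{s+1}-M_s$ for $0\le s\le n-2$, and $m_{-1}=m_{n-1}=v_{-1}=0$. Orthogonality gives $M_0=0$. By Lemma~\ref{lem:increment},
\begin{equation}\label{eq:mv}
0\le m_s=\bE\bigl[\one[\tau>s]\,V(x_{\le s},i_{s+1})\bigr]\le v_s .
\end{equation}
The definition of $v_s$ does not refer to earlier steps. This allows us to use the symmetry of the ordering in the next step.

\subsection{The Bessel inequality}

Fix $0\le s\le n-1$ and write $y=x_{\le s}$. Let $\mathcal R$ be the event that $y$ is regular, and let $\beta=\bE[\one_{\mathcal R^c}\|\phi_y\|^2]$. Any vectors $e_k$ with Gram matrix $G$ satisfy $\sum_k|\ip{e_k}{v}|^2\le\|G\|\,\|v\|^2$. On $\mathcal R$, this gives
\begin{equation}\label{eq:bessel}
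|f(y)|^2+\sum_{i\in S}|\ip{\psi_{y^i}}{\phi_y}|^2+3\sum_{i\notin S}V(y,i)\le(1+\theta_{n-s})\|\phi_y\|^2 .
\end{equation}

Given the record $y$, the qubit $i_s$ is uniform in $S$, and $i_{s+1}$ is uniform outside $S$. Safety of $(y,i_{s+1})$ implies $\mathcal R$. Hence
\begin{equation}
\bE\Bigl[\one_{\mathcal R}\sum_{i\notin S}V(y,i)\Bigr]\ge(n-s)v_s .
\end{equation}
For $s\ge1$, safety of $(x_{\le s-1},i_s)$ also implies $\mathcal R$, and it does not depend on the outcome at $i_s$. Averaging over that outcome with Lemma~\ref{lem:increment}, we get
\begin{equation}
\bE\Bigl[\one_{\mathcal R}\sum_{i\in S}|\ip{\psi_{y^i}}{\phi_y}|^2\Bigr]
=s\,\bE\bigl[\one_{\mathcal R}|\ip{\psi_{y^{i_s}}}{\phi_y}|^2\bigr]\ge2s\,v_{s-1}.
\end{equation}
Since $\bE[\one_{\mathcal R}\|\phi_y\|^2]=1-\beta$, Eq.~\eqref{eq:bessel} yields
\begin{equation}\label{eq:averaged}
\bE\bigl[\one_{\mathcal R}|f(y)|^2\bigr]+\beta+2s\,v_{s-1}+3(n-s)v_s\le1+\theta_{n-s}.
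\end{equation}

We next compare the first two terms with $M_s$. Define
\begin{equation}
F(x)=\|\phi_x\|^2-\min_{z\in\mathbb C}\|\phi_x-z\psi_x\|^2 .
\end{equation}
Then $F(x)\le\|\phi_x\|^2$, and $F(x)=|f(x)|^2/\|\psi_x\|^2$ when $\psi_x\ne0$. Using the minimizer at $x$ for all six extensions, Eq.~\eqref{eq:martingale} gives $\bE_aF(x[i,a])\ge F(x)$. Thus $F(x_{\le s})$ is a submartingale. By Eq.~\eqref{eq:norms} and optional stopping,
\begin{equation}
\frac{M_s}{1+\gamma}\le\bE F(x_{\le\min(s,\tau)})\le\bE F(y)\le\frac{\bE[\one_{\mathcal R}|f(y)|^2]}{1-\gamma}+\beta .
\end{equation}
Let $q=(1-\gamma)/(1+\gamma)\le1$. Combining the last display with Eqs.~\eqref{eq:mv} and~\eqref{eq:averaged} gives
\begin{equation}\label{eq:recursion}
q\bigl[M_s+2s\,m_{s-1}+3(n-s)m_s\bigr]\le1+\theta_{n-s}\qquad(0\le s\le n-1).
\end{equation}

\subsection{Summing the increments}

Multiply Eq.~\eqref{eq:recursion} by the increasing weights
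\begin{equation}
w_s=\frac1{3n-s}-\frac1{3n-s+1}=\frac1{(3n-s)(3n-s+1)}
\end{equation}
and sum over $s$. Substitute $M_s=\sum_{t<s}m_t$. For $0\le t\le n-2$, the coefficient of $q\,m_t$ is
\begin{equation}
\sum_{s=t+1}^{n-1}w_s+2(t+1)w_{t+1}+3(n-t)w_t
\ge\frac1{2n+1}-\frac1{3n-t}+(3n-t+2)w_t\ge\frac1{2n+1}.
\end{equation}
For the right side, we use
\begin{equation}
(2n+1)\sum_{s=0}^{n-1}w_s=\frac{n}{3n+1}\le\frac13,
\qquad
(2n+1)w_s\le\frac1{2n},
\qquad
\sum_{r=1}^n\theta_r\le\gamma n\Bigl(1+\frac{\pi^2}6\Bigr)\le\frac83\gamma n .
\end{equation}
Since all $m_t\ge0$, it follows that $qM_{n-1}\le(1+4\gamma)/3$. Finally, $\tau\le n-1$ and Eq.~\eqref{eq:norms} give
\begin{equation}
\bra{\phi}\Ost\ket{\phi}=\bE F(x_*)\le\frac{M_{n-1}}{1-\gamma}\le\frac{(1+\gamma)(1+4\gamma)}{3(1-\gamma)^2}\le\frac13+4\gamma ,
\end{equation}
where the last step uses $\gamma\le1/10$. This proves Theorem~\ref{thm:gap}.\qed

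\section{Additional analysis of Protocol~\ref{prot}}\label{app:performance}

\subsection{Second moments of projected vectors}

For $U\subseteq S$, let $x^U$ be the record $x$ with all outcomes in $U$ flipped.

\begin{slemma}\label{lem:moments}
Let $U\subseteq S$, and let $Q$ be a Pauli string on the complement of $S$. For uniform $x\in\sX^S$,
\begin{equation}
\bE_x\bigl|\bra{\psi_{x^U}}Q\ket{\psi_x}\bigr|^2=2^{|U|}\sum_{P:\ U\subseteq\supp P\subseteq S}3^{-|P|}\ev{P\otimes Q}^2 .
\end{equation}
In particular, $\bE_x(\|\psi_x\|^2-1)^2=\chi(S)$.
\end{slemma}

\begin{proof}
Expanding $2^{|S|}\ket{x^U}\bra{x}$ in Pauli strings on $S$ gives
\begin{equation}
\bra{\psi_{x^U}}Q\ket{\psi_x}=\sum_P\bra{x}P\ket{x^U}\,\ev{P\otimes Q}.
\end{equation}
On one qubit, $\bE_a\bra{a}P\ket{a}\bra{a}P'\ket{a}=\delta_{PP'}3^{-|P|}$. Since $\proj{\bar a}=I-\proj{a}$, we also have $\bE_a\bra{a}P\ket{\bar a}\bra{\bar a}P'\ket{a}=\delta_{PP'}(1-3^{-|P|})$. The functions $x\mapsto\bra{x}P\ket{x^U}$ are therefore orthogonal. Their squared norm is $2^{|U|}3^{-|P|}$ if $U\subseteq\supp P$, and zero otherwise. The last claim is the case $U=\varnothing$, $Q=I$, combined with $\bE_x\|\psi_x\|^2=1$.
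\end{proof}

\subsection{Proof of Lemma~\ref{lem:collision}: marginal collision numbers}

We use the standard relation between Pauli weights and subsystem purities~\cite{Rains}. At the level of ensembles, a related implication from collision probabilities to second moments appears in Ref.~\cite{HHRH}.

\begin{proof}
Let $\psi_L$ be the reduced state on $L\subseteq[n]$, and put
\begin{equation}
g_t=\bE_{|L|=t}\sum_{\supp P\subseteq L}\ev{P}^2=2^t\,\bE_{|L|=t}\tr\psi_L^2 .
\end{equation}
The first expression shows that $g_t$ is non-decreasing and at least $1$. Complementary subsystems of a pure state have equal purity, so $g_t=2^{2t-n}g_{n-t}$. Hence
\begin{equation}
e_t:=g_t-\max(1,2^{2t-n})\ge0 .
\end{equation}

Let $\pi_s$ be the binomial distribution with $s$ trials and success probability $1/3$. If each element of $S$ is kept with probability $1/3$, the support of a string $P$ on $S$ is kept with probability $3^{-|P|}$. Thus $1+\zeta_r=\sum_t\pi_{n-r}(t)g_t$. Using $\sum_t\pi_s(t)4^t=2^s$, we obtain
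\begin{equation}\label{eq:zeta}
\zeta_r=2^{-r}-\nu_r+\sum_t\pi_{n-r}(t)e_t,
\qquad
\nu_r=\sum_t\pi_{n-r}(t)\min(1,2^{2t-n}).
\end{equation}
The minimum is at most $2^{t-n/2}$, so $0\le\nu_r\le(4/3)^n2^{-n/2}=(8/9)^{n/2}$. This proves the lower bound on $\zeta_r$. The case $r=0$ gives
\begin{equation}
0\le\sum_t\pi_n(t)e_t=\cZ(\psi)-2+\nu_0\le\eta(\psi).
\end{equation}

It remains to show that $\sum_t\pi_s(t)e_t\le2\sum_t\pi_n(t)e_t$ for $s\le n$. Let $h=\lfloor n/2\rfloor$. For $h<t\le s<n$,
\begin{equation}
\frac{\pi_{s+1}(t)}{\pi_s(t)}=\frac{2(s+1)}{3(s+1-t)}\ge1 .
\end{equation}
So $\pi_s(t)\le\pi_n(t)$ for all $t>h$ and $s\le n$, which handles the terms with $t>h$.

For $t\le h$, the sequence $e_t=g_t-1$ is non-decreasing. Stochastic domination of $\pi_s$ by $\pi_n$ gives
\begin{equation}
\sum_{t\le h}\pi_s(t)e_t\le\sum_t\pi_n(t)e_{\min(t,h)}=\sum_{t<h}\pi_n(t)e_t+e_h\sum_{t\ge h}\pi_n(t).
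\end{equation}
For $t\ge h$ we have $\pi_n(t+1)/\pi_n(t)=(n-t)/(2(t+1))\le1/2$. The last sum is therefore at most $2\pi_n(h)$. This proves the claim, and Eq.~\eqref{eq:zeta} gives $\zeta_r\le2^{-r}+2\eta(\psi)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}: size of the selected subsystem}

\begin{proof}
Let $b_r$ be the probability, for a uniform outcome, that $x_{\le n-r}$ is not regular. We first bound $b_r$ for $r\ge2$.

Fix the ordering, and consider an entry of $G(x_{\le n-r})-I$. Flipping outcomes preserves the uniform distribution. By Lemma~\ref{lem:moments}, a diagonal entry has second moment $\chi(S)$. Up to a phase, an off-diagonal entry equals $\bra{\psi_{y^U}}Q\ket{\psi_y}$, with $y$ uniform and $1\le|U|+|Q|\le2$. The identity string does not contribute to its second moment, which is therefore at most
\begin{equation}
2^{|U|}3^{|Q|}\chi(S\cup\supp Q)\le9\,\chi(S\cup\supp Q).
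\end{equation}

Now label the frame vectors by positions in the ordering, and average over the ordering. For each entry, $S\cup\supp Q$ is a uniform set of a fixed size, at most $n-r+2$. Hence the Frobenius norm satisfies $\bE\|G-I\|_F^2\le9(4n)^2\zeta_{r-2}$. Markov's inequality and $\theta_r\ge\gamma\max(1,n/r^2)$ give
\begin{equation}
b_r\le\frac{\zeta_r}{\gamma^2}+\frac{144n^2\zeta_{r-2}}{\theta_r^2}\le\frac{145}{\gamma^2}\min(n^2,r^4)\,\zeta_{r-2}.
\end{equation}

Let $3\le j\le n$. If $R\ge j$, then either the empty record is not regular, or for some $s\le n-j$ one of the six records $x_{\le s}[i_{s+1},a]$ is not regular. For a given $s$, the second event has probability at most $6b_{n-s-1}$. By Eq.~\eqref{eq:norms},
\begin{equation}
\Pr\nolimits_\psi[R\ge j]=\bE\bigl[\one[R\ge j]\,\|\psi_{x_*}\|^2\bigr]\le6(1+\gamma)\sum_{r=j-1}^nb_r .
\end{equation}
Insert $\zeta_{r-2}\le2(5/9)^{r-2}+\mu(\psi)$. Since $5/9<9/16$, we have $\sum_{r\ge j-1}r^4(5/9)^r=\cO((9/16)^j)$. The terms containing $\mu(\psi)$ sum to $\cO(\gamma^{-2}n^3\mu(\psi))$. This proves the bound for $3\le j\le n$. It is trivial for $j>n$, and it holds for $j\le2$ after enlarging $C_0$.
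\end{proof}

\subsection{Local classical shadows of a pure state}

We need a variance bound whose exponential base is below $2$. Fidelity estimation from Pauli measurements at a cost sublinear in the dimension is the subject of Ref.~\cite{ADLY}, and related worst-case variances are studied in Ref.~\cite{HWX}. We include a proof of the form we use, without claiming priority for it.

\begin{slemma}\label{lem:shadow}
Let $u$ be a unit vector on $r$ qubits. Let $x$ be the outcome of a random Pauli measurement on an $r$-qubit state $\varrho$, and set $\omega=\bra{u}\bigotimes_i(3\proj{x_i}-I)\ket{u}$. Then $\omega$ has mean $\bra{u}\varrho\ket{u}$ and second moment at most $(7/4)^r$.
\end{slemma}

\begin{proof}
The mean is the usual shadow identity~\cite{HKP}. The second moment equals $\tr[(\varrho\otimes\proj{u}^{\otimes2})\,\Xi^{\otimes r}]$, where $\Xi$ acts on three qubits labeled $0,1,2$:
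\begin{equation}
\Xi=\bE_a\bigl[2\proj{a}\otimes(3\proj{a}-I)^{\otimes2}\bigr]
=\tfrac14\bigl[I+\vec\sigma_0\cdot(\vec\sigma_1+\vec\sigma_2)+3\,\vec\sigma_1\cdot\vec\sigma_2\bigr].
\end{equation}
Let $\Pi$ be the singlet projector on qubits $1,2$. On its range, $\Xi=-2$. On the triplet space, $\Xi$ equals $3/2$ when the three qubits have total spin $3/2$, and $0$ when they have total spin $1/2$.

Thus $\Xi'=I_0\otimes(\frac32I+\frac12\Pi)$ commutes with $\Xi$ and satisfies $|\Xi|\le\Xi'$. It follows that $\Xi^{\otimes r}\le\Xi'^{\otimes r}$. Writing $u_L$ for the reduced state on $L$, the second moment is at most
\begin{equation}
\sum_{L\subseteq[r]}(3/2)^{r-|L|}\,2^{-|L|}\tr\bigl[(u_L\otimes u_L)\Pi^{\otimes L}\bigr].
\end{equation}
The trace is at most $\tr[(u_L\otimes I)\Pi^{\otimes L}]=2^{-|L|}$. So the sum is at most $(3/2+1/4)^r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

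We use the standard median-of-means guarantee (see, e.g., Ref.~\cite{HKP}). For variance at most $v$ and accuracy $t\le\sqrt v$, a sample of size $\cO(vt^{-2}\ln(2/\delta))$ gives error less than $t$ with probability at least $1-\delta/2$.

\begin{proof}
Take $C\ge2C_0$, so that Eq.~\eqref{eq:condition} gives $Kn^3\mu(\psi)\le\gamma^2\varepsilon/2$. Put $L=(7/4)^J$. By the choice of $J$,
\begin{equation}
\frac{2K}{\gamma^2\varepsilon}\le L\le\frac{4K}{\gamma^2\varepsilon}\le\frac B\varepsilon .
\end{equation}
Since $9/16<4/7$, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:ideal}
\Pr\nolimits_\psi[R>J]\le\gamma^2\varepsilon,
\qquad
\bE_\psi W\le K\sum_{j\ge1}\Bigl(\frac{63}{64}\Bigr)^j+\frac{\gamma^2\varepsilon}2\cdot\frac73L\le68K .
\end{equation}

Let $O_J$ be the operator~\eqref{eq:Ost} with the factor $\one[R\le J]$ inserted in the expectation. Then $0\le O_J\le\Ost$. Because $\tau$ is a stopping time, the outcomes on $A$, given the ordering and $x_*$, are those of a random Pauli measurement of the projected state of $\rho$. Lemma~\ref{lem:shadow} therefore gives
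\begin{equation}
\bE_\rho\,\omega=\tr(O_J\rho),\qquad\bE_\rho\,\omega^2\le\bE_\rho W .
\end{equation}
For $C$ large enough, each of the following statements fails with probability at most $\delta/2$.
\begin{enumerate}
\item[(a)] $|\overline W-\bE_\rho W|<B$. This is Hoeffding's inequality, since $0\le W\le B/\varepsilon$.
\item[(b)] $|\widehat\omega-\tr(O_J\rho)|<\gamma\varepsilon$, provided $\bE_\rho W\le3B$. This is the median-of-means bound, since $B=\cO(\gamma^{-4})$.
\end{enumerate}

\emph{Soundness.} Suppose that $\bra{\psi}\rho\ket{\psi}\le1-\varepsilon$. If $\bE_\rho W>3B$, then (a) implies rejection. Otherwise (b) applies. By Theorem~\ref{thm:gap},
\begin{equation}
\tr(O_J\rho)\le\tr(\Ost\rho)\le1-(2/3-4\gamma)\varepsilon ,
\end{equation}
so (b) implies rejection.

\emph{Completeness.} Suppose that $\bra{\psi}\rho\ket{\psi}\ge1-\kappa\varepsilon$. For any $E\ge0$, insert $I=\proj{\psi}+(I-\proj{\psi})$ between the factors in $\|E^{1/2}\rho^{1/2}\|_F$. The triangle inequality gives
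\begin{equation}\label{eq:continuity}
\sqrt{\tr(E\rho)}\le\sqrt{\bra{\psi}E\ket{\psi}}+\sqrt{\|E\|\,\kappa\varepsilon}.
\end{equation}
The quantity $\bE_\rho W$ has the form $\tr(E\rho)$ with $0\le E\le LI$. By Eqs.~\eqref{eq:ideal} and~\eqref{eq:continuity},
\begin{equation}
\bE_\rho W\le2\,\bE_\psi W+2L\varepsilon\le136K+8K/\gamma^2\le B .
\end{equation}
Next take $E=I-O_J$, for which $\bra{\psi}E\ket{\psi}=\Pr_\psi[R>J]$. Then
\begin{equation}
1-\tr(O_J\rho)\le(\gamma+\sqrt\kappa)^2\varepsilon\le(\kappa+3\gamma)\varepsilon=(2/3-6\gamma)\varepsilon .
\end{equation}
Thus (a) and (b) together imply acceptance.
\end{proof}

\section{Additional proofs on designs and random circuits}\label{app:designs}

In this appendix, expectations and probabilities are over the target.

\subsection{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
We first show that $\bE\zeta_r\le2^{-r}$ for both ensembles. Put $s=n-r$. The weights $3^{-|P|}$ of all Pauli strings on $s$ qubits sum to $2^s$. In an exact $2$-design, $\bE\ev{P}^2=1/(2^n+1)$ for $P\ne I$. Hence $\bE\zeta_r=(2^s-1)/(2^n+1)\le2^{-r}$.

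For a graph state with adjacency matrix $\Gamma$ over $\mathbb F_2$, and for $P\propto X^zZ^w$, we have $\ev{P}^2=\one[w=\Gamma z]$. If $z=0$, only the identity contributes. If $z\ne0$, then $\Gamma z$ is uniform on $z^\perp$. Indeed, $\Gamma\mapsto\Gamma z$ is linear with image in $z^\perp$, and the edges at a vertex $k$ with $z_k=1$ set the other $n-1$ coordinates freely.

The condition $z\cdot w=0$ says that $P$ has an even number of $Y$ factors. On $s$ qubits, these strings have total weight $[2^s+(4/3)^s]/2$, of which $(4/3)^s$ comes from $z=0$. Hence $\bE\zeta_r=2^{-n}[2^s-(4/3)^s]\le2^{-r}$.

In both cases, $\bE\eta\le(8/9)^{n/2}$. Since $\eta\ge0$, Markov's inequality gives $2\eta\le(5/9)^{n/20}$, except with probability $2(8/9)^{n/2}(9/5)^{n/20}=e^{-\Omega(n)}$. On this event, Lemma~\ref{lem:collision} gives $\zeta_r\le2(5/9)^r$ for all $r\le n/20$. For each $r>n/20$, Markov's inequality gives $\Pr[\zeta_r>2(5/9)^r]\le(9/10)^r$. These probabilities sum to $e^{-\Omega(n)}$. Thus $\mu(\psi)=0$ with the stated probability, and Theorem~\ref{thm:main} applies.
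\end{proof}

\subsection{Proof of Corollary~\ref{cor:approx}}

We use the following theorem of Dalzell, Hunter-Jones, and Brand\~ao, specialized to qubits.

\begin{fact}[{\cite[Theorem~1]{DHB}}]\label{fact:DHB}
Let $\psi$ be a brickwork state of depth $d$, and let $\xi_d=(e-1)\,n\,(4/5)^{d-1}$. If $\xi_d\le1$, then
\begin{equation}
\bE\sum_{z\in\{0,1\}^n}|\ip{z}{\psi}|^4\le\frac{2}{2^n+1}\,(1+\xi_d).
\end{equation}
\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
The collision number is the expectation of a positive operator in $\proj{\psi}^{\otimes2}$, and its Haar average is below $2$. A design with relative error $\xi$ therefore has $\bE\cZ\le2(1+\xi)$.

The brickwork ensemble is invariant under single-qubit rotations, which can be absorbed into its last layer. By Fact~\ref{fact:DHB}, it satisfies the same bound with $\xi=\xi_d$ when $\xi_d\le1$. When $\xi_d>1$, the claim is vacuous.

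In both cases, $\bE\eta\le2\xi+(8/9)^{n/2}$. Markov's inequality bounds the probability that $\eta>\gamma^4\varepsilon/(2Cn^3)$ by the stated quantity. Outside this event, Theorem~\ref{thm:main} applies.
\end{proof}

\section{Additional proofs on the limits of certification}\label{app:limits}

\subsection{Proof of Proposition~\ref{prop:robust}}

We compare single-qubit errors with white noise. This corresponds to the lowest level of the hierarchy in Ref.~\cite{CaoBai}.

\begin{proof}
Let $\rho_1=\frac1{3n}\sum_{i,\alpha}\sigma_i^\alpha\proj{\psi}\sigma_i^\alpha$. Its fidelity with $\psi$ is $\zeta_{n-1}$, which is at most $\min(1/3,\,2^{1-n}+2\eta)$. Set $t=\varepsilon/(1-\zeta_{n-1})\le3\varepsilon/2$, and define
\begin{equation}
\rho_{\mathrm{far}}=(1-t)\proj{\psi}+t\rho_1,
\qquad
\rho_{\mathrm{near}}=\Bigl(1-\frac{2t}3\Bigr)\proj{\psi}+\frac{2t}3\,\frac I{2^n}.
\end{equation}
The first state has infidelity $\varepsilon$. The second has infidelity at most $2t/3$, which is at most $\kappa\varepsilon$ when $c$ is small enough.

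We have $\tr(P\rho_1)=(1-\frac{4|P|}{3n})\ev{P}$. The outcome densities of the two states therefore differ by
\begin{equation}
\frac{2t}3\sum_{P\ne I}\Bigl(1-\frac{2|P|}n\Bigr)\ev{P}\bra{x}P\ket{x}.
\end{equation}
The density for $\rho_{\mathrm{near}}$ is at least $2t/3$. By the orthogonality used in Lemma~\ref{lem:moments}, the $\chi^2$-divergence of the first outcome law from the second is at most $\varepsilon D$, where
\begin{equation}
D=\sum_{P\ne I}3^{-|P|}\ev{P}^2\,(4y_P^2-4y_P+1),\qquad y_P=1-|P|/n .
\end{equation}
Here $y_P$ is the probability that a uniform qubit avoids $\supp P$. Also, $y_P^2$ is at most $1/n$ plus the probability that two distinct uniform qubits both avoid it. By Lemma~\ref{lem:collision},
\begin{equation}
D\le4\zeta_2-4\zeta_1+(1+4/n)\zeta_0=\cO(\eta+1/n).
\end{equation}
For $T$ copies, the $\chi^2$-divergence is at most $(1+\varepsilon D)^T-1$. A test requires total variation distance at least $1/3$, which forces $T\varepsilon D=\Omega(1)$.
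\end{proof}

\subsection{Proof of Proposition~\ref{prop:depth}}

We use the von Bahr--Esseen inequality~\cite{vBE}: independent centered real variables $Y_j$ satisfy $\bE|\sum_jY_j|^{3/2}\le2\sum_j\bE|Y_j|^{3/2}$.

\begin{proof}
Let $M=\lfloor n^{1/(33d)}/(C_1d)\rfloor$, where $C_1$ is a large constant. We may assume $M\ge2$, since otherwise the bound is trivial. Call a bond of the ring \emph{weak} if every gate on it is within operator distance $1/(dM^2)$ of the identity. A ball of radius $t\le1$ in $U(4)$ has Haar measure at least $(c_0t)^{16}$, for a constant $0<c_0\le1$. So the bonds are weak independently, each with probability at least $p=(c_0/(dM^2))^{16d}$. For $C_1$ large enough, $np\ge200M$. By Chebyshev's inequality, at least $M$ bonds are weak with probability at least $0.99$.

Condition on such a circuit, and select $M$ weak bonds. Append independent Haar-random gates on the individual qubits, which does not change the unconditional law of $\psi$. Deleting the gates on the selected bonds gives a state $\psi'$ with $\|\psi-\psi'\|\le1/M$. This state is a product over $M$ arcs.

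Fix one qubit $k_j$ in each arc. Let $\mathcal N$ be the channel that picks $j$ uniformly and replaces qubit $k_j$ by $I/2$. The state $\mathcal N(\proj{\psi})$ has fidelity at most $1/2$ with $\psi$.

Almost surely, every outcome has positive probability under $\psi'$. The likelihood ratio of $\mathcal N(\proj{\psi'})$ to $\psi'$ is $M^{-1}\sum_j\ell_j$, with $\ell_j=1/(2p_j)$. Here $p_j$ is the conditional probability of the observed result on $k_j$, given its basis and the outcomes on all other qubits. For fixed gates, the $\ell_j$ are independent under $\psi'$ and have mean one.

Now also average over the appended gate on $k_j$. This gate does not affect the law of the other outcomes, and it makes the conditional state of $k_j$ Haar-random. Each of the two possible results then has a probability that is uniform on $[0,1]$. The averaged moment is
\begin{equation}
\bE\,\ell_j^{3/2}=2\int_0^1t\,(2t)^{-3/2}\,dt=\sqrt2 .
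\end{equation}
Apply the von Bahr--Esseen inequality for fixed gates, and then average over the appended gates. This gives $\bE|M^{-1}\sum_j\ell_j-1|=\cO(M^{-1/3})$.

Replacing $\psi'$ by $\psi$ changes each outcome law by at most $1/M$ in total variation. By Markov's inequality, with overall probability at least $0.9$, the outcome laws of $\psi$ and $\mathcal N(\proj{\psi})$ are $\cO(M^{-1/3})$ apart. Distinguishing them requires $T=\Omega(M^{1/3})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
For $|A|=k$, let $\mathcal D_A$ be the outcome law of a random Pauli measurement of $\ket{0^n}$ outside $A$. A Haar-random state $\varphi$ has $\bE\eta(\varphi)\le(8/9)^{n/2}$, and $\bE\|\varphi_x\|^2=1$ for each record $x$. By Markov's inequality and a union bound over $A$, for large $n$ there is a state $\varphi$ with
\begin{equation}
\cZ(\varphi)\le2+e^{-\Omega(n)},\qquad
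|\ip{0^n}{\varphi}|\le e^{-\Omega(n)},\qquad
\bE_{x\sim\mathcal D_A}\|\varphi_x\|^2\le2^{0.01n}\ \text{ for all }A .
\end{equation}
Let $\psi$ be the normalization of $\ket{\varphi}+2^{-n/8}\ket{0^n}$. The quantity $\cZ(\psi)^{1/4}$ is the $L^4$ norm of $x\mapsto\psi_x$ on $\sX^n$, and $\cZ(\ket{0^n})=(4/3)^n$. The triangle inequality gives
\begin{equation}
\cZ(\psi)^{1/4}\le\frac{\cZ(\varphi)^{1/4}+(8/9)^{n/8}}{1-2^{-n/8}},
\end{equation}
so $\eta(\psi)=e^{-\Omega(n)}$.

Draw $x\sim\mathcal D_A$. With probability $1-e^{-\Omega(n)}$, at least $0.3n$ qubits are measured in the computational basis, and $\|\varphi_x\|^2\le2^{0.02n}$. On this event, the rescaled projection of $2^{-n/8}\ket{0^n}$ is a multiple of $\ket{0^k}$ with squared norm at least $2^{0.05n}$. The normalized projected target then has fidelity $1-e^{-\Omega(n)}$ with $\ket{0^k}$. Consequently,
\begin{equation}
\Delta(O_{\psi,A})\bigl(1-|\ip{0^n}{\psi}|^2\bigr)\le1-\bra{0^n}O_{\psi,A}\ket{0^n}\le e^{-\Omega(n)} .
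\end{equation}
Since $|\ip{0^n}{\psi}|\le e^{-\Omega(n)}$, the claim follows.
\end{proof}

\end{document}
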